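# Damping in Lossy Power Grids: Generic Placement Conditions and the Failure of Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the small-signal stability of the swing equations with transfer conductances, at equilibria where all synchronizing coefficients are positive. A generic connected lossless network is stabilized by damping any one generator. We show that arbitrarily small losses destroy this property on every graph with a cycle, and we determine what replaces it. For every connected graph on $n$ generators, we give necessary and sufficient conditions on a set $S$ under which almost every lossy network on the graph can be stabilized by damping $S$ alone. One condition applies when the asymmetry of the lines is below $n^{-2}$, and it is coNP-complete to decide. Another applies to unrestricted asymmetry, and it is decidable in polynomial time. Almost every network is stable under all sufficiently strong damping on $S$ if and only if every cycle contains two generators of $S$. We also prove that, for any two disjoint compact sets of damping values of $q$ generators, there is a larger network with a single, arbitrarily weakly lossy line that is stable on the first set and unstable on the second. Finally, we give a counterexample to a hyperbolicity theorem stated by Gholami and Sun for three generators.

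**Key words.** Swing equations, transfer conductances, partial damping, structural stabilizability, dissipation-induced instability.

## 1. Introduction

This paper concerns the second-order system

$$M\ddot x+D\dot x+Lx=0, \tag{1.1}$$

where the inertia matrix $M\succ0$ and the damping matrix $D\succeq0$ are diagonal, and $L$ is a Laplacian matrix. We are mainly interested in the case where $L$ is not symmetric and $D$ is singular.

The motivating example is a network of generators $\mathcal N=\{1,\dots,n\}$ governed by the swing equations

$$m_j\ddot\delta_j+d_j\dot\delta_j=P_{m_j}-\sum_{k}V_jV_kY_{jk}\cos(\theta_{jk}-\delta_j+\delta_k),\qquad j\in\mathcal N. \tag{1.2}$$

Here $Y_{jk}e^{\mathrm i\theta_{jk}}$ is an entry of the symmetric reduced admittance matrix, and the synchronous speed is absorbed into $m_j$ and $d_j$. Linearization at an equilibrium gives (1.1), with $L\mathbf 1=0$ and $L_{jk}=-w_{jk}$ for $j\ne k$. The weights

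$$w_{jk}=V_jV_kY_{jk}\sin(\theta_{jk}-\delta_j+\delta_k)$$

are the synchronizing coefficients. As in [1], we assume that they are positive on every line. A lossless line has $\theta_{jk}=\pi/2$, and hence $w_{jk}=w_{kj}$.

For lossless networks, Gholami and Sun [1] proved that added damping never creates purely imaginary eigenvalues, and they characterized such eigenvalues by an observability test. For lossy networks they considered systems of two or three generators, one of which is undamped. This leaves a basic design question open: *which generators of a lossy network must be damped, and how does stability depend on the amount of damping?*

### 1.1. Literature Review

Skar [2] gave stability tests for lossy networks with uniform and nonuniform damping; see [3, 4] for related certificates and short proofs. Recent sufficient conditions use matrix phases [5] or a reduced synchronizing matrix [6]. These tests require damping at every generator, and several require a common ratio of damping to inertia.

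The closest earlier work is by Koerts, Bürger, van der Schaft, and De Persis [7]. For symmetric networks, they characterized by a graph coloring the sets of damped nodes that give stability for all parameter values. Our signed traps resemble their colorings. In the symmetric case, however, failure means a neutral oscillation and occurs on a null set of parameters. The failures found here are exponential instabilities. They occupy open sets of parameters and persist for every nonzero choice of the available damping.

That damping can destabilize a nonconservative system is known as Ziegler's paradox [8, 9]. Theorem 5.2 determines how far this effect can go in a power network. Locating dampers through modal residues is also classical [10], and Section 3 uses that idea in the limit of strong damping. The main difficulty is the converse, since excluding stabilization requires estimates that are uniform over all damping values.

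### 1.2. Contributions

All results concern local stability. Losses are measured by the asymmetry $\max|\log(w_{jk}/w_{kj})|$.

1. For every connected graph, we characterize the sets $S$ whose damping can stabilize almost every network (Theorem 4.5). For asymmetry below $n^{-2}$, the undamped generators must form a forest with no *signed trap*. For unrestricted asymmetry, they must form a forest with no *trap*. Both notions depend only on the graph and on $S$ (Definition 2.4).

2. At every positive asymmetry level, almost every network is stable under all sufficiently strong damping on $S$ exactly when every cycle has two nodes in $S$ (Theorem 4.6). On complete graphs, the usual outcome of network reduction, all three conditions say that at most one generator is undamped (Corollary 4.7).

3. One line with arbitrarily small loss can produce any prescribed pattern of stability and instability on two disjoint compact sets of damping values (Theorem 5.2). The network depends on the pattern and contains auxiliary generators with fixed positive damping.

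4. We show that a three-generator network with one undamped generator can have purely imaginary eigenvalues, contrary to a theorem in [1, Section 5.4].

### 1.3. Organization

Section 2 formulates the problem. Section 3 analyzes strong damping, and Section 4 proves the placement theorems. Section 5 treats a single lossy line. Section 6 gives examples, and Section 7 concludes. The uniform estimate behind the necessity results is proved in Appendix A.

## 2. Background

### 2.1. Notations

The open left and right half-planes are $\mathbb C_-$ and $\mathbb C_+$. The vector of ones is $\mathbf 1$, and $u^*$ is the conjugate transpose of $u$. The submatrix of $A$ with rows in $X$ and columns in $Y$ is $A_{XY}$, and we abbreviate $M_{XX}$ to $M_X$.

Throughout, $G$ is a connected simple graph on $\mathcal N$, with $n\ge2$. Its edges are called lines. The subgraph induced by $X$ is $G[X]$, and $\partial X$ is the set of nodes outside $X$ with a neighbor in $X$. The set $S\ne\emptyset$ consists of the generators that may be damped, and $U=\mathcal N\setminus S$. A damping matrix is *supported on $S$* if $d_j=0$ for $j\in U$.

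### 2.2. Problem Statement

A *grid* on $G$ consists of inertias $m_j>0$ and two weights $w_{jk},w_{kj}>0$ for each line. All other weights are zero. For $0<\varepsilon\le\infty$, let $\mathcal P_\varepsilon(G)$ be the open set of grids with $|\log(w_{jk}/w_{kj})|<\varepsilon$ on every line. "Almost every" refers to Lebesgue measure on this set.

**Lemma 2.1.** *Every grid is the linearization of (1.2) at an equilibrium. Lines with $w_{jk}=w_{kj}$ can be taken lossless. For fixed $n$, the loss angles $\alpha_{jk}=\theta_{jk}-\pi/2$ can be taken to tend to zero with the asymmetry.*

*Proof.* Set $V_j=1$ and fix distinct $\delta_j\in(0,1)$. Define $\alpha_{jk}\in(-\pi/2,\pi/2)$ and $Y_{jk}$ by

$$\tan\alpha_{jk}\tan(\delta_j-\delta_k)=\frac{w_{jk}-w_{kj}}{w_{jk}+w_{kj}},\qquad 2Y_{jk}\cos\alpha_{jk}\cos(\delta_j-\delta_k)=w_{jk}+w_{kj}.$$

Both are symmetric in $j,k$, and $w_{jk}=Y_{jk}\cos(\alpha_{jk}-\delta_j+\delta_k)$. Choose $P_{m_j}$ to make $\delta$ an equilibrium. ∎

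*Remark 2.2.* The loss angles above may have either sign, but our obstructions do not depend on this freedom. Suppose the asymmetry is below $\varepsilon<\infty$, and multiply row $j$ of (1.1) by $e^{j\varepsilon}$. The dynamics is unchanged, the asymmetry is below $n\varepsilon$, and now $w_{jk}>w_{kj}$ on each line with $j>k$. A monotone choice of the $\delta_j$ gives all loss angles one prescribed sign.

Let $P(\lambda)=\lambda^2M+\lambda D+L$. The zeros of $\det P$, which we call *roots*, are the eigenvalues of the first-order form of (1.1). The system is *stable* if $0$ is a simple root and all other roots lie in $\mathbb C_-$. The equilibrium of (1.2) is then exponentially stable modulo a common shift of the angles. The system is *unstable* if a root lies in $\mathbb C_+$.

Since $G$ is connected, every proper principal submatrix of $L$ or $M^{-1}L$ is a nonsingular M-matrix. It therefore has a positive determinant, a nonnegative inverse, and spectrum in $\mathbb C_+$ [11, Chapter 6]. In particular, for $D\neq0$,

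$$(\det P)'(0)=\sum_jd_j\det L_{\mathcal N\setminus j,\,\mathcal N\setminus j}>0, \tag{2.1}$$

so the root $0$ is simple.

**Definition 2.3.** The set $S$ is *stabilizing at level $\varepsilon$* if almost every grid in $\mathcal P_\varepsilon(G)$ is stable for some $D$ supported on $S$. The matrix $D$ may depend on the grid.

**Definition 2.4 (traps).** A *trap* is a nonempty family $\mathcal T$ of connected components of $G[U]$ with the following property: every $s\in S$ adjacent to a member of $\mathcal T$ has two neighbors lying in a single member of $\mathcal T$. It is a *signed trap* if the nodes of its members can be given signs $\pm$ so that every such $s$ has two neighbors of opposite signs in a single member.

We address three questions.

1. Which sets $S$ are stabilizing?
2. When is every sufficiently strong damping on $S$ stabilizing?
3. For one fixed grid, what can the set of stabilizing damping values look like?

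*Remark 2.5.* For lossless grids the first question has a simple answer. There are no roots in $\mathbb C_+$. With positive damping on $S$, a nonzero imaginary root requires an eigenvector of $M^{-1}L$ that vanishes on $S$ [1]. The resultant that detects such an eigenvector is a nonzero polynomial, as the proof of Lemma 3.1 shows when applied to a spanning tree. Thus any one damper stabilizes almost every lossless grid.

## 3. Effect of Strong Damping

In this section $G[U]$ is a forest. On each component $T$ there are numbers $p_j>0$ with $p_jw_{jk}=p_kw_{kj}$ along its lines. Hence $\operatorname{diag}(p)L_{TT}$ is symmetric, and $M_U^{-1}L_{UU}$ is diagonalizable with positive eigenvalues $\mu_\ell=\beta_\ell^2$, where $\beta_\ell>0$.

A simple eigenvalue has real eigenvectors $x^\ell,y^\ell$, supported on one component $T_\ell$, such that

$$L_{UU}x^\ell=\mu_\ell M_Ux^\ell,\qquad L_{UU}^\top y^\ell=\mu_\ell M_Uy^\ell,\qquad y^\ell_j=p_jx^\ell_j,\qquad (y^\ell)^\top M_Ux^\ell=1.$$

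Its *residue* at $s\in S$ is

$$R_{\ell s}=\Big(\sum_{j\in U}w_{sj}x_j^\ell\Big)\Big(\sum_{j\in U}w_{js}y_j^\ell\Big). \tag{3.1}$$

It vanishes unless $s\in\partial T_\ell$. In a lossless grid it is a square, but in a lossy grid it can be negative.

**Lemma 3.1.** *Fix the weights. For all inertias outside the zero set of a nonzero polynomial, the $\mu_\ell$ are simple and $x^\ell_j\ne0$ for every $j\in T_\ell$.*

*Proof.* For $X\subseteq U$, let $f_X(\mu)=\det(L_{XX}-\mu M_X)$, with $f_\emptyset=1$. We claim that for each subtree $T$ and each $j\in T$, some inertias make $f_T$ and $f_{T\setminus j}$ coprime.

Let $B_k$ be the component of $T\setminus j$ containing the neighbor $k$ of $j$. By induction, we can make $f_{B_k}$ and $f_{B_k\setminus k}$ coprime. Scaling the inertias in each branch then makes the $f_{B_k}$ pairwise coprime, because their zeros are positive. Now $f_{T\setminus j}=\prod_kf_{B_k}$, and

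$$f_T=(L_{jj}-\mu m_j)\prod_kf_{B_k}-\sum_kw_{jk}w_{kj}f_{B_k\setminus k}\prod_{k'\ne k}f_{B_{k'}}.$$

At a zero of $f_{T\setminus j}$, exactly one term on the right is nonzero. This proves the claim.

The corresponding resultants are therefore nonzero polynomials in the inertias. Where none of them vanishes, no eigenvector of a component has a zero entry, so each component has simple spectrum. Scaling also shows that the resultant of two different components is a nonzero polynomial. ∎

**Lemma 3.2.** *Suppose the $\mu_\ell$ are simple, and let $\tau=\max_{s\in S}1/d_s\to0$ with $D$ supported on $S$. For each $\ell$ there is a root $\lambda_\ell\to\mathrm i\beta_\ell$ with*

$$\operatorname{Re}\lambda_\ell=-\frac1{2\mu_\ell}\sum_{s\in\partial T_\ell}\frac{R_{\ell s}+o(1)}{d_s}. \tag{3.2}$$

*For small $\tau$, every root other than $0$, the $\lambda_\ell$, and their conjugates lies in $\mathbb C_-$. The ratios between the $d_s$ are unrestricted.*

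*Proof.* Fix $r>0$ smaller than every $\beta_\ell$. All constants below are independent of $D$.

*Step 1: small roots.* Suppose $P(\lambda)v=0$ with $v\ne0$, $\operatorname{Re}\lambda\ge0$, and $0<|\lambda|\le r$. Eliminating $v_U$ gives

$$\big(\lambda D_S+\Lambda+O(|\lambda|^2)\big)v_S=0,\qquad \Lambda=L_{SS}-L_{SU}L_{UU}^{-1}L_{US}.$$

The matrix $\Lambda$ has zero row sums and nonpositive off-diagonal entries. Normalize so that $v_s=1$ is an entry of $v_S$ of largest modulus. Then $\zeta=(\Lambda v_S)_s$ satisfies $|\zeta-\Lambda_{ss}|\le\Lambda_{ss}$, that is, $|\zeta|^2\le2\Lambda_{ss}\operatorname{Re}\zeta$.

Row $s$ reads $\lambda d_s+\zeta=O(|\lambda|^2)$. Its real part gives $\operatorname{Re}\zeta\le C|\lambda|^2$, so $\zeta=O(|\lambda|)$. The same row now gives $d_s=O(1)$, which is impossible for small $\tau$.

*Step 2: the remaining roots.* Consider the set $\{\operatorname{Re}\lambda\ge0,\ |\lambda|\ge r\}$ together with small discs around the points $\pm\mathrm i\beta_\ell$. There $P_{SS}^{-1}=O(\tau)$, and the Schur complement of $P_{SS}$ is $\lambda^2M_U+L_{UU}+O(\tau)$. Outside the discs it is invertible for small $\tau$. By Rouché's theorem, each disc contains exactly one root, which tends to its center.

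*Step 3: the expansion.* Normalize a null vector $v$ of $P(\lambda_\ell)$ so that $v_U\to x^\ell$. Then $v_S\to0$, and row $s\in S$ gives

$$v_s=-\frac{(Lv)_s}{\lambda_\ell^2m_s+\lambda_\ell d_s}=\frac{\sum_jw_{sj}x^\ell_j+o(1)}{\mathrm i\beta_\ell d_s}.$$

Multiplying the rows in $U$ by $(y^\ell)^\top$ yields

$$(\lambda_\ell^2+\mu_\ell)(y^\ell)^\top M_Uv_U=\sum_{s\in\partial T_\ell}\frac{R_{\ell s}+o(1)}{\mathrm i\beta_\ell d_s}.$$

Divide by $(y^\ell)^\top M_Uv_U=1+o(1)$ and take imaginary parts to obtain (3.2). ∎

We next show that, in the absence of traps, the negative residues can be outweighed for all modes at once. The choice of signs in the proof is borrowed from Bang's solution of the plank problem [12].

**Proposition 3.3.** *Let the inertias be as in Lemma 3.1. Suppose that there is no trap, or that there is no signed trap and the asymmetry is below $n^{-2}$. Then there are numbers $t_s>0$ with*

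$$\sum_{s\in S}R_{\ell s}t_s>0\quad\text{for every }\ell, \tag{3.3}$$

*and the damping $d_s=\rho/t_s$ makes the grid stable for all large $\rho$.*

*Proof.* The last assertion follows from (3.3), Lemma 3.2, and (2.1).

Suppose (3.3) has no positive solution. Then it has no nonnegative solution either. Separating the cone $\{Rt:t\ge0\}$ from the open positive orthant gives $c\ge0$, $c\ne0$, with $\sum_\ell c_\ell R_{\ell s}\le0$ for all $s$. Let $\mathcal T=\{T_\ell:c_\ell>0\}$. For $j\in T\in\mathcal T$, define

$$u_j=(\sqrt{c_\ell}\,x_j^\ell)_{\ell:\,T_\ell=T},$$

which is nonzero by Lemma 3.1. For $s\in\partial T$,

$$\sum_{\ell:\,T_\ell=T}c_\ell R_{\ell s}=\langle a,b\rangle,\qquad a=\sum_{j\in T}w_{sj}u_j,\quad b=\sum_{j\in T}p_jw_{js}u_j. \tag{3.4}$$

Every $s$ adjacent to a member of $\mathcal T$ is thus adjacent to a member for which (3.4) is nonpositive. If $s$ has only one neighbor in $T$, then (3.4) is positive. Hence $\mathcal T$ is a trap.

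Now let the asymmetry be below $\varepsilon=n^{-2}$. Since $T$ has diameter at most $n-2$, we can scale $p$ on $T$ so that $|\log p_j|\le(n-2)\varepsilon/2$. This does not affect the residues. For neighbors $j\in T$ and $s\in S$, we get

$$\left|\frac{p_jw_{js}}{w_{sj}}-1\right|\le e^{1/(2n)}-1<\frac1n .$$

Therefore $|a-b|<A/n$, where $A=\sum_{j\in T}w_{sj}|u_j|$.

Choose signs $\sigma_j$ that maximize the norm of $\xi=\sum_{j\in T}\sigma_ju_j/|u_j|$. Reversing one sign cannot increase this norm, so $\sigma_j\langle u_j,\xi\rangle\ge|u_j|$. Also $|\xi|\le n$. If all neighbors of $s$ in $T$ have the same sign, then $|a|\ge A/n$, and

$$\langle a,b\rangle\ge|a|\,(|a|-|a-b|)>0.$$

Hence $\mathcal T$ is a signed trap. Under either hypothesis we have a contradiction. ∎

## 4. Necessary and Sufficient Conditions for Stabilization by Damping

### 4.1. Obstructions

Call $S$ *obstructed at level $\varepsilon$* if $\mathcal P_\varepsilon(G)$ contains a nonempty open set of grids, each unstable for every nonzero $D$ supported on $S$. An obstructed set is not stabilizing, since for $D=0$ the root $0$ is multiple.

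**Lemma 4.1.** *If $G[U]$ contains a cycle, then $S$ is obstructed at every level $\varepsilon>0$.*

*Proof.* Let $C$ be the node set of the cycle, and let $O=\mathcal N\setminus C$. Give the cycle weights $a$ in one direction and $b$ in the other, with $0<|\log(a/b)|<\varepsilon$. Set all other weights to zero and all inertias to one. These parameters lie in the closure of $\mathcal P_\varepsilon(G)$.

The block $L_{CC}$ has the nonreal eigenvalue $\mu=a(1-e^{\mathrm i\phi})+b(1-e^{-\mathrm i\phi})$, where $\phi=2\pi/|C|$. Choose $\lambda_0\in\mathbb C_+$ with $\lambda_0^2=-\mu$.

On a small closed disc in $\mathbb C_+$ around $\lambda_0$, we have $|\lambda^2m_j+\lambda d_j|\ge m_j|\lambda|^2$ for all $d_j\ge0$. For nearby parameters, $P_{OO}^{-1}$ is therefore bounded uniformly in $D$, and its Schur complement is uniformly close to $\lambda^2I+L_{CC}$. By Rouché's theorem, every nearby grid has a root in the disc, whatever the damping on $O$. ∎

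A trap is harder to exploit. The designer may leave the boundary of the trap undamped and act from more distant generators, or may use large dampers to block some paths and favor others. The next lemma rules out all such choices at once.

**Lemma 4.2.** *Let $G[U]$ be a forest, and let $W$ be a nonempty union of its components. Prescribe positive inertias on $W$ and positive weights, of asymmetry below $\varepsilon$, on the lines meeting $W$. Suppose there are simple eigenvalues $\mu_\ell$, $\ell\in\mathcal I$, of $M_W^{-1}L_{WW}$ and numbers $c_\ell>0$ such that*

$$\sum_{\ell\in\mathcal I}c_\ell\gamma_\ell R_{\ell s}<0\quad\text{for all }s\in\partial W\text{ and all }\gamma_\ell>0\text{ with }|\log\gamma_\ell|\le2n|\log\mu_\ell|. \tag{4.1}$$

*Then $S$ is obstructed at level $\varepsilon$.*

*Proof.* The proof is given in Appendix A. ∎

To apply this lemma we need tree modes with prescribed signs. The simplicity assertion below goes back to Fiedler [13].

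**Lemma 4.3.** *Let $T$ be a tree component of $G[U]$ whose nodes carry signs $\sigma_j$, not all equal. There are symmetric weights on $T$ and a vector $x$ with $\sigma_jx_j>0$ that have the following property. For any weights between $T$ and $S$ and any $\mu>0$, suitable inertias make $\mu$ a simple eigenvalue of $M_T^{-1}L_{TT}$ with eigenvector $x$.*

*Proof.* Let $h_j$ be the distance in $T$ from $j$ to the nearest node of opposite sign. Put $x_j=\sigma_jh_j$, and give each line $\{j,k\}$ of $T$ the weight $n^{-\max(h_j,h_k)}$.

Consider $\sigma_j\sum_{k\in T}w_{jk}(x_j-x_k)$. The first line of a shortest path from $j$ to the opposite sign contributes at least $n^{-h_j}$. Each of the fewer than $n$ other lines contributes at least $-n^{-h_j-1}$. Lines to $S$ only increase $\sigma_j(L_{TT}x)_j$. Hence the inertias $m_j=(L_{TT}x)_j/(\mu x_j)$ are positive, and $L_{TT}x=\mu M_Tx$.

If $x'$ is another eigenvector for $\mu$, then $w_{jk}(x_jx'_k-x_kx'_j)$ is a flow on $T$ with zero divergence. On a tree such a flow vanishes, so $x'$ is a multiple of $x$. ∎

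**Proposition 4.4.** *Let $G[U]$ be a forest.*

*(i) If there is a signed trap, then $S$ is obstructed at every level $\varepsilon>0$.*

*(ii) If there is a trap, then $S$ is obstructed at level $\infty$.*

*Proof.* For each $s$ adjacent to the trap, select a member $T(s)$ and two distinct neighbors $j(s),k(s)\in T(s)$. In case (i), take them with signs $+$ and $-$, respectively. Discard the members that are never selected, and let $W$ be the union of the rest. Every $s\in\partial W$ retains its selected pair. It suffices to arrange (4.1).

(i) Apply Lemma 4.3 to each remaining member. Fix $1<\kappa<e^\varepsilon$. For $s\in\partial W$, $j=j(s)$, and $k=k(s)$, set

$$w_{sj}=\frac{\kappa}{x_j},\qquad w_{js}=\frac1{x_j},\qquad w_{sk}=\frac1{|x_k|},\qquad w_{ks}=\frac{\kappa}{|x_k|}. \tag{4.2}$$

Give every other line between $W$ and $S$ a small symmetric weight $\nu$.

From each member $T$, take the mode of Lemma 4.3, with an eigenvalue $\mu_T$ still to be chosen. Let $c_T=\sum_{j\in T}m_jx_j^2$. The number

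$$c_TR_{Ts}=\Big(\sum_{j\in T}w_{sj}x_j\Big)\Big(\sum_{j\in T}w_{js}x_j\Big)$$

does not depend on $\mu_T$, and $\sum_Tc_TR_{Ts}=-(\kappa-1)^2+O(\nu)$. Fix $\nu$ so that these sums are negative. Then (4.1) holds when all $\mu_T$ are close to $1$. The spectrum of block $T$ scales with $\mu_T$, so a generic such choice makes each $\mu_T$ simple in $M_W^{-1}L_{WW}$.

(ii) For each remaining member $T$, pick $s_T$ with $T(s_T)=T$. Root $T$ at $k(s_T)$, and regard $s_T$ as the parent of the root. Choose real numbers $a_j$ so that

$$H=\operatorname{diag}(a_j)-\text{(adjacency matrix of }G[W])$$

has simple spectrum. Take unit inertias on $W$. For small $\nu>0$, assign the following weights:

- $w_{jk}=1+\nu a_j$ if $k$ is the parent of $j\in W$;
- $w_{kj}=\nu^2$ if $k\in W$ is the parent of $j$;
- $w_{k(s),s}=\nu^2$ if $s\in\partial W$ is not one of the $s_T$;
- $w_{s,j(s)}=1$ for all $s\in\partial W$.

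For the moment, set the other weights between $W$ and $S$ to zero.

A positive diagonal similarity turns $L_{WW}$ into a symmetric matrix $I+\nu H+O(\nu^2)$. For small $\nu$, its eigenvalues are simple and equal to $1+O(\nu)$, and its spectral projectors converge to those of $H$. By the Perron–Frobenius theorem, the lowest eigenvalue of $H_{TT}$ has a positive unit eigenvector $\varphi_T$.

Let $\mathcal I$ contain all modes except the lowest one of each member, and let $c_\ell=1$. For $\gamma$ as in (4.1), put $X=\sum_{\ell\in\mathcal I}\gamma_\ell x^\ell(y^\ell)^\top$. After the same diagonal similarity, block $T$ of $X$ converges to $I-\varphi_T\varphi_T^\top$, uniformly in $\gamma$. For a fixed small $\nu$, all off-diagonal entries of that block are therefore negative. Consequently,

$$\sum_{\ell\in\mathcal I}\gamma_\ell R_{\ell s}=w_{s,j(s)}\,X_{j(s),k(s)}\,w_{k(s),s}<0 .$$

By continuity, (4.1) persists when the zero weights on lines are made slightly positive. ∎

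### 4.2. Placement Theorems

We can now answer the first question of Section 2.2.

**Theorem 4.5 (stabilizing sets).** *Let $G$ be a connected graph on $n$ nodes, and let $S\ne\emptyset$.*

*(i) For $0<\varepsilon\le n^{-2}$, the set $S$ is stabilizing at level $\varepsilon$ if and only if $G[U]$ is a forest and there is no signed trap.*

*(ii) The set $S$ is stabilizing at level $\infty$ if and only if $G[U]$ is a forest and there is no trap.*

*When the relevant condition holds, stabilization is possible for all admissible weights and almost all inertias. When it fails, a nonempty open set of admissible grids is unstable for every nonzero damping supported on $S$.*

*Proof.* Sufficiency follows from Lemma 3.1 and Proposition 3.3. Necessity and the last assertion follow from Lemma 4.1 and Proposition 4.4. ∎

The sufficiency proof is constructive: one computes the residues, solves the linear inequalities (3.3), and increases $\rho$. For $n^{-2}<\varepsilon<\infty$, the proofs show that the condition in (i) is necessary and the condition in (ii) is sufficient.

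The next theorem says when the ratios between the dampers need no tuning.

**Theorem 4.6 (two dampers per cycle).** *Let $0<\varepsilon\le\infty$. The following are equivalent.*

*(a) For almost every grid in $\mathcal P_\varepsilon(G)$ there is a number $d_0$ such that the grid is stable for every $D$ supported on $S$ with $\min_{s\in S}d_s\ge d_0$.*

*(b) Every cycle of $G$ contains at least two nodes of $S$.*

*Proof.* Condition (b) says that $G[U]$ is a forest and that each $s\in S$ has at most one neighbor in each of its components.

*Sufficiency of (b):* Take inertias as in Lemma 3.1. If $j$ is the unique neighbor of $s$ in $T_\ell$, then $R_{\ell s}=p_jw_{sj}w_{js}(x_j^\ell)^2>0$. Since $\partial T_\ell\ne\emptyset$, Lemma 3.2 gives (a).

*Necessity of (b):* By Lemma 4.1, we may assume that $G[U]$ is a forest. Suppose $s$ has two neighbors $j,k$ in a component $T$. Give them signs $+$ and $-$, and sign the rest of $T$ arbitrarily. Use Lemma 4.3 and (4.2), with small symmetric weights on all remaining lines. This produces a mode with $R_{\ell s}<0$.

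Choose the other inertias arbitrarily, and perturb all inertias as in Lemma 3.1. Simplicity of the spectrum and the inequality $R_{\ell s}<0$ then hold on an open set of grids. By (3.2), each of these grids is unstable for large $\rho$ if $d_s=\rho$ and the other dampers in $S$ equal $\rho^2$. ∎

**Corollary 4.7.** *Let $0<\varepsilon\le\infty$.*

*(i) A single generator is stabilizing at level $\varepsilon$ only if $G$ is a tree, and on a tree any single generator is.*

*(ii) On the complete graph, a nonempty set $S$ is stabilizing at level $\varepsilon$ if and only if $|U|\le1$. In that case every grid is stable under all sufficiently strong damping on $S$.*

*Proof.* (i) Let $S=\{s\}$. If $G[U]$ has a cycle, Lemma 4.1 applies. Otherwise, any cycle of $G$ gives $s$ two neighbors in one component, which is then a signed trap. For trees, apply Theorem 4.6.

(ii) Three undamped nodes form a cycle, and exactly two form a signed trap. If $|U|\le1$, the conclusion of Lemma 3.1 holds for all inertias, and the sufficiency proof of Theorem 4.6 applies. ∎

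**Corollary 4.8.** *Given $(G,S)$, the condition in Theorem 4.5(ii) is decidable in polynomial time. Deciding the condition in Theorem 4.5(i) is coNP-complete.*

*Proof.* Start with all components of $G[U]$. Whenever some $s$ is adjacent to the current family but has at most one neighbor in each member, delete the members adjacent to $s$. By induction, no deleted component belongs to a trap. The final family is either empty or a trap.

For (i), a cycle or a signed trap certifies failure. For hardness, we use the NP-complete problem Set Splitting [14]: color a finite set with two colors so that none of a given list of nonempty subsets is monochromatic. Let $G[U]$ be a path on the ground set. For each subset, add a node of $S$ adjacent to its elements. A signed trap exists exactly when a splitting exists. ∎

## 5. Impact of a Single Lossy Line

In a lossless grid, stability is preserved when any damping coefficient increases [1]. We now show that one lossy line allows arbitrary behavior on compact sets. We first construct a complex first-order system and then embed it in a grid.

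**Lemma 5.1.** *Let $\mathcal A,\mathcal B\subset[0,\infty)^q$ be disjoint nonempty compact sets. There are a real $r\times r$ matrix $A$, symmetric except for one pair of entries, and a diagonal matrix $\Gamma(d)$, with entries $d_1,\dots,d_q$ and $r-q$ positive constants, such that the polynomial*

$$z\mapsto\det\big(zI+\Gamma(d)-\mathrm iA\big) \tag{5.1}$$

*has all its zeros in $\mathbb C_-$ for $d\in\mathcal A$, and has a zero in $\mathbb C_+$ for $d\in\mathcal B$.*

*Proof.* *Step 1: a stable background.* Let $F(z,d)$ be block diagonal with blocks

$$F_0=\begin{bmatrix}z+1&4\mathrm i\\0&z+1\end{bmatrix},\qquad F_j=\begin{bmatrix}z+d_j&-\mathrm i\\-\mathrm i&z+1\end{bmatrix},\quad 1\le j\le q.$$

It has the form of the matrix in (5.1), and all zeros of $\det F$ lie in $\mathbb C_-$. At $z=\mathrm i$, with $a=(1+\mathrm i)/2$ and real $t,u,v$, direct computation gives

$$\operatorname{Re}\big[(t,t)F_0^{-1}(t,t)^\top\big]=-t^2,\qquad \operatorname{Re}\big[(u,v)F_j^{-1}(u,v)^\top\big]=\frac{v^2}2+\operatorname{Re}\frac{(u+av)^2}{d_j+a}. \tag{5.2}$$

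*Step 2: separating a point of $\mathcal B$ from $\mathcal A$.* Fix $d^\circ\in\mathcal B$. The map $d_j\mapsto1/(d_j+a)$ sends $\mathbb R$ injectively into a circle, and $(u+av)^2$ can be any complex number. We can therefore choose $u,v$ so that the second expression in (5.2) has its unique minimum at $d_j^\circ$.

Do this for each $j$, and assemble these pairs and $(t,t)$ into a real vector $b$. The function

$$c+\operatorname{Re}\big[b^\top F(\mathrm i,d)^{-1}b\big]$$

has its unique minimum at $d^\circ$. Its additive constant $c-t^2$ can be any real number, with $c>0$. Since $\mathcal A$ is compact and $d^\circ\notin\mathcal A$, we can make the function negative at $d^\circ$ and positive on $\mathcal A$.

By compactness and continuity, there are finitely many functions

$$h_\ell(d)=c_\ell+\operatorname{Re}\big[b_\ell^\top F(\mathrm i\omega_\ell,d)^{-1}b_\ell\big],$$

with distinct $\omega_\ell$ near $1$, such that all are positive on $\mathcal A$ and at least one is negative at each point of $\mathcal B$.

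*Step 3: one mode for each function.* For each $\ell$, add a coordinate with $A_{\ell\ell}=\omega_\ell$ and $\Gamma_{\ell\ell}=\nu^2c_\ell$. Couple it symmetrically to the background by placing $\nu b_\ell$ in its row and column of $A$.

At $\nu=0$, the new zeros $\mathrm i\omega_\ell$ are simple. Second-order perturbation of a simple eigenvalue gives

$$z_\ell=\mathrm i\omega_\ell-\nu^2\big(c_\ell+b_\ell^\top F(\mathrm i\omega_\ell,d)^{-1}b_\ell\big)+O(\nu^3),$$

uniformly on $\mathcal A\cup\mathcal B$. Thus $\operatorname{Re}z_\ell=-\nu^2h_\ell(d)+O(\nu^3)$, while the other zeros remain in $\mathbb C_-$. Any small $\nu>0$ completes the construction. ∎

The embedding perturbs a complete graph with a repeated frequency. This graph is a weighted version of the nonhyperbolic example in [1, Section 5.4].

**Theorem 5.2 (arbitrary stability patterns).** *Let $\varepsilon>0$, and let $\mathcal A,\mathcal B\subset[0,\infty)^q$ be disjoint nonempty compact sets. There is a grid on a complete graph, with $q$ designated generators and fixed positive damping at all others, such that:*

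*(i) all lines but one are lossless, and the remaining line has asymmetry below $\varepsilon$;*

*(ii) the grid is stable when the designated damping coefficients form a point of $\mathcal A$, and unstable when they form a point of $\mathcal B$.*

*Proof.* Take $A$ and $\Gamma$ from Lemma 5.1, and use generators $0,1,\dots,r$. For $\kappa>0$, set

$$M=\operatorname{diag}(\kappa^{-1},1,\dots,1),\qquad \hat\Gamma=\operatorname{diag}(1,\Gamma(d)),\qquad L^0=M-\frac{M\mathbf 1\mathbf 1^\top M}{\mathbf 1^\top M\mathbf 1}.$$

Then $L^0$ is a symmetric Laplacian with positive weights. Extend $A$ to a matrix $L^1$ with zero row sums, using $L^1_{0j}=L^1_{j0}=-\sum_kA_{jk}$. Put $L=L^0+\eta L^1$ and $D=\eta\hat\Gamma$. For fixed $\kappa$ and small $\eta>0$, this grid satisfies (i).

Let $Z$ have columns $e_j-\kappa e_0$, $1\le j\le r$. Then $\mathbf 1^\top MZ=0$ and $L^0Z=MZ$. Define

$$E(z)=Z^\top\big(zM+\hat\Gamma-\mathrm iL^1\big)Z.$$

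As $\kappa\to0$, the coefficients of $E$ converge to those of $zI+\Gamma-\mathrm iA$. Fix $\kappa$ so small that $\det E$, which has degree $r$, satisfies the conclusion of Lemma 5.1.

For $\lambda=\mathrm i+\eta z/2$ with $z$ bounded, we have

$$[\mathbf 1\ \ Z]^\top P(\lambda)\,[\mathbf 1\ \ Z]=\begin{bmatrix}-\mathbf 1^\top M\mathbf 1+O(\eta)&O(\eta)\\O(\eta)&\mathrm i\eta E(z)+O(\eta^2)\end{bmatrix}.$$

Hence $\eta^{-r}\det P(\mathrm i+\eta z/2)$ converges to a nonzero constant multiple of $\det E(z)$. The convergence is locally uniform in $z$ and uniform on $\mathcal A\cup\mathcal B$. The zeros $z_\ell$ of $\det E$ therefore give $r$ roots $\mathrm i+\eta(z_\ell+o(1))/2$, and conjugation gives $r$ more.

The two remaining roots are $0$ and a real number, which is negative by (2.1). So the desired stability pattern holds for small $\eta$. Finally, divide $M$, $D$, and $L$ by $\eta$. The roots and the asymmetry do not change, and the designated damping coefficients become exactly $d_1,\dots,d_q$. ∎

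*Remark 5.3.* Taking $q=1$ and interlacing finite sets shows that increasing a single damping coefficient can switch stability arbitrarily many times. By (2.1), each switch passes through a nonzero imaginary root.

## 6. Illustrative Power System Examples

### 6.1. Case 1

Consider a triangle with $M=I$, $D=\operatorname{diag}(0,d,d)$, and

$$w_{12}=w_{23}=w_{31}=a,\qquad w_{21}=w_{32}=w_{13}=b,\qquad a\ne b.$$

With $u=a+b-\beta^2$ and $z=u+\mathrm i\beta d$, we have

$$\det P(\mathrm i\beta)=uz^2-ab(u+2z)-a^3-b^3.$$

This vanishes for

$$\beta^2=a+b+\sqrt{ab},\qquad d=\frac{\beta\,|\sqrt a-\sqrt b|}{(ab)^{1/4}}>0 .$$

For instance, $a=4$, $b=1$, and $d=\sqrt{7/2}$ give the roots $\pm\mathrm i\sqrt7$.

It is stated in [1, Section 5.4] that a three-generator system with one undamped generator has no purely imaginary eigenvalues. The example disproves this, even for arbitrarily small asymmetry. In Step 2(iv) of [1, Appendix E], a product of two factors is treated as a square. The factors agree in the lossless case, but in the numerical instance above they are $7/2$ and $-7$. Corollary 4.7(ii) gives a valid replacement on complete graphs of every size, provided the remaining damping is strong enough.

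### 6.2. Case 2

Let the undamped generators form the path $1$–$2$–$3$. Join three damped generators $4,5,6$ to the pairs $\{1,2\}$, $\{2,3\}$, and $\{1,3\}$, respectively.

The path is a trap. It is not a signed trap, because three nodes cannot have pairwise opposite signs. Hence $S=\{4,5,6\}$ is stabilizing at every level $\varepsilon\le1/36$, but not at level $\infty$. Even with weak losses, some strong damping choices fail on an open set of grids, because the cycle through $1,2,4$ has only one damped node. The three conditions of Section 4.2 are therefore all different.

A seventh damped generator attached only to node $1$ destroys the trap and makes $S$ stabilizing at every level. Attaching it to node $4$ leaves the trap intact.

## 7. Conclusions

We have characterized the sets of generators whose damping can stabilize almost every lossy grid, both for asymmetry below $n^{-2}$ and for unrestricted asymmetry. Two damped generators on each cycle are exactly what is needed for all sufficiently strong damping to work generically. We have also shown that a single weakly lossy line permits any pattern of stability on compact sets of damping values.

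These results are qualitative. The unstable grids are built from widely separated scales, and we give no lower bound on how common they are. The exact placement condition for intermediate asymmetry remains open.

## Appendix A. Proof of Lemma 4.2

Write $m_j^0$ and $w_{jk}^0$ for the prescribed data. The quantities $\mu_\ell,x^\ell,y^\ell,R_{\ell s}$ refer to these data. Let $O=\mathcal N\setminus W$, and number the lines of $G[O]$ by $e=1,2,\dots$. For small $\eta>0$, define a grid as follows:

- multiply all prescribed inertias and weights by $\eta$;
- give each node of $O$ inertia $1$;
- give line $e$ of $G[O]$ the weight $\eta^{2^e}$ in both directions.

Then multiply each inertia and each weight by its own arbitrary factor in $(1-\eta,1+\eta)$. For small $\eta$, the resulting grids form a nonempty open subset of $\mathcal P_\varepsilon(G)$.

All estimates below refer to $\eta\to0$. They are uniform in these factors and in all $D\succeq0$ supported on $S$.

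**Step 1: an exact formula for the growth rate.** Fix $\ell\in\mathcal I$. On a small disc around $\mathrm i\beta_\ell$,

$$|\lambda^2m_j+\lambda d_j|\ge m_j|\lambda|\,|\operatorname{Im}\lambda|\qquad(j\in O),$$

so $P_{OO}^{-1}$ is uniformly bounded. Its Schur complement, divided by $\eta$, converges to $\lambda^2M_W^0+L^0_{WW}$.

Since $\mu_\ell$ is simple, there is a root $\lambda_\ell\to\mathrm i\beta_\ell$. There are also vectors $v,u$ with $P(\lambda_\ell)v=0$, $u^\top P(\lambda_\ell)=0$, $v_W\to x^\ell$, and $u_W\to y^\ell$. Their remaining parts are

$$v_O=\eta P_{OO}^{-1}f,\qquad u_O=\eta P_{OO}^{-\top}g. \tag{A.1}$$

Here $f$ and $g$ vanish outside $\partial W$, and for $s\in\partial W$,

$$f_s=\sum_{j\in W}w^0_{sj}x^\ell_j+o(1),\qquad g_s=\sum_{j\in W}w^0_{js}y^\ell_j+o(1).$$

In particular, $f_s\bar g_s=R_{\ell s}+o(1)$ and $u^*Mv=\eta(1+o(1))$.

The coefficients of $P$ are real, so $u^*P(\bar\lambda_\ell)=0$. Dividing $u^*\big(P(\lambda_\ell)-P(\bar\lambda_\ell)\big)v=0$ by $\lambda_\ell-\bar\lambda_\ell$ gives

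$$-2\operatorname{Re}\lambda_\ell=\frac{u^*Dv}{u^*Mv}. \tag{A.2}$$

**Step 2: expansion in paths.** Let $\Pi$ be the finite set of simple paths in $G[O]$ that start in $\partial W$, including paths with one node. For $\pi\in\Pi$, let $s(\pi)$ be its first node and $d_\pi$ the damping at its last node. Define

$$z_j=-\mu_\ell+\mathrm i\beta_\ell d_j,\qquad a_\ell(\pi)=\frac{\prod_{e\in\pi}\eta^{2^e}}{\prod_{j\in\pi}z_j},\qquad Q_\ell=\sum_{\pi\in\Pi}d_\pi|a_\ell(\pi)|^2.$$

The modulus $|z_j|$ lies between two fixed positive multiples of $1+d_j$.

The diagonal entries of $P_{OO}(\lambda_\ell)$ are $z_j(1+o(1))$, and its off-diagonal entries are $o(1)$. Each principal minor is therefore $(1+o(1))$ times the product of the corresponding $z_j$.

By Cramer's rule, an entry of $P_{OO}^{-1}$ is a sum over the simple paths between its two indices. A path contributes the product of its weights, times the principal minor on the nodes outside it, divided by $\det P_{OO}$. Hence, for $s\in\partial W$, both $(P_{OO}^{-1})_{js}$ and $(P_{OO}^{-1})_{sj}$ have the form

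$$\sum_{\pi:\,s\to j}a_\ell(\pi)\,(1+o(1)). \tag{A.3}$$

**Step 3: distinct paths do not interfere.** We claim that distinct paths $\pi,\pi'\in\Pi$ with the same last node $j$ satisfy

$$d_j\,|a_\ell(\pi)|\,|a_\ell(\pi')|=O(\eta)\,Q_\ell. \tag{A.4}$$

Suppose first that $d_k\le1$ at all nodes $k\neq j$ of both paths. The paths have different sets of lines, so their sums $\sum2^e$ are different integers. The smaller of $|a_\ell(\pi)|$ and $|a_\ell(\pi')|$ is thus $O(\eta)$ times the larger, and (A.4) follows.

Otherwise one of the paths, say $\pi$, contains a node $k\ne j$ with $d_k>1$. Let $\pi_k\in\Pi$ be its initial segment ending at $k$. The rest of $\pi$ contains at least one line, and $d_j/|z_j|^2$ is bounded. Therefore

$$d_j|a_\ell(\pi)|^2\le C\eta^2|a_\ell(\pi_k)|^2\le C\eta^2d_k|a_\ell(\pi_k)|^2\le C\eta^2Q_\ell.$$

Together with $d_j|a_\ell(\pi')|^2\le Q_\ell$, this proves (A.4).

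Substitute (A.1) and (A.3) into (A.2). By (A.4), only the terms with $\pi=\pi'$ contribute to leading order:

$$-\frac2\eta\operatorname{Re}\lambda_\ell=\sum_{\pi\in\Pi}d_\pi|a_\ell(\pi)|^2R_{\ell,s(\pi)}+o(1)\,Q_\ell. \tag{A.5}$$

**Step 4: summing over the modes.** Let $a(\pi)$ and $Q$ be the quantities of Step 2 with $\mu_\ell=\beta_\ell=1$. The ratio

$$\frac{|z_j|^2}{1+d_j^2}=\frac{\mu_\ell^2+\mu_\ell d_j^2}{1+d_j^2}$$

lies between $\mu_\ell$ and $\mu_\ell^2$. A path has at most $n$ nodes, so $|a_\ell(\pi)|^2=\gamma_{\ell,\pi}|a(\pi)|^2$ with $|\log\gamma_{\ell,\pi}|\le2n|\log\mu_\ell|$.

By compactness, the sums in (4.1) are at most $-c$ for some constant $c>0$. Multiplying (A.5) by $c_\ell$ and summing gives

$$\frac2\eta\sum_{\ell\in\mathcal I}c_\ell\operatorname{Re}\lambda_\ell\ \ge\ \big(c-o(1)\big)\,Q .$$

Since $G$ is connected, every node of $O$ is the last node of a path in $\Pi$. Thus $Q>0$ whenever $D\ne0$. For a fixed small $\eta$, every grid in our open set therefore has a root in $\mathbb C_+$ for every nonzero $D$ supported on $S$. ∎
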